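\documentclass[a4paper]{article}

\usepackage[authoryear]{natbib}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{lmodern}

\newcommand{\true}{\operatorname{true}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\msub}{\mathbin{/\kern-3pt/}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\sss}{\mathbf{s}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\aaa}{\mathbf{a}}
\newcommand{\at}[1]{\langle #1\rangle}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{plain}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\begin{document}
\title{Explicit Answers to Real Questions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  When virtual substitution proves an existential sentence over the reals, the
  witnesses it reports may contain an infinitesimal $\varepsilon$ or an infinite
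  element $\infty$. Košta, Sturm, and Dolzmann showed that, given the
  elimination terms and their guards, one can compute real witnesses instead. We
  give a short proof of their theorem. It replaces $\infty$ by $T$ and
  $\varepsilon$ by $1/T$, where $T$ is an explicit rational function of the
  remaining variables, formed anew for each elimination step. The proof needs no
  nonstandard field, no arithmetic with real algebraic numbers, and no search.
  For eliminations without degree shifts, the same formula gives standard
  answers with unfixed parameters, provided that answers may use the convention
  $0^{-1}=0$.
\end{abstract}

\section{Introduction}
Virtual substitution removes an existential quantifier over the reals by trying
finitely many elimination terms for the quantified
variable~\citep{Weispfenning88,LoosWeispfenning93,Weispfenning97}. Extended
quantifier elimination records the successful terms and returns them as answers.
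Strict inequalities bring the symbols $\varepsilon$ and $\infty$ into these
terms, and the answers then no longer denote real numbers.

\cite{KSD15} proved that, once all parameters are fixed, such answers can be
converted effectively into standard ones. This is their Theorem~5; we use the
numbering of the arXiv version throughout. Their proof rests on three lemmas.
The first interprets $\varepsilon$ and $\infty$ by means of the compactness
theorem, the Tarski principle, and the structure of semialgebraic subsets of the
line. The second compares virtual substitution with evaluation, and the third
lets virtual substitutions commute. An induction then maintains real algebraic
numbers for the answers and passes to univariate formulas. It treats $\infty$
with root bounds and $\varepsilon$ by refining isolating intervals.

Here we prove the same theorem from a single estimate. The rules for
$\varepsilon$ and $\infty$ inspect the signs of finitely many polynomials in the
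remaining variables. If $S$ is the set of those which do not vanish at the point
in question, then
\begin{displaymath}
  T=1+\sum_{p,q\in S}\frac{p^2}{q^2}
\end{displaymath}
is large enough to serve as $\infty$, and $1/T$ is small enough to serve as
$\varepsilon$. Being a rational function, $T$ is an admissible answer \emph{as
  it stands}, so it never has to be evaluated or approximated. We keep the order
in which \citeauthor{KSD15} process the variables, and a three-line counterpart
of their second lemma. The estimate replaces their first lemma, and the third
lemma, the univariate formulas, the algebraic numbers, and the refinement all
drop out.

The ingredients are classical. The estimate is Cauchy's root bound, whose use
for making infinitesimals real is familiar from \cite{BPR06}; for linear
arithmetic compare \cite{DutertreDeMoura06}. \cite{Scharager21} formally
verified, for quadratic constraints, that the rules for $\varepsilon$ and
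$\infty$ express truth on a small interval or on a half-line. Answer terms in a
language with $0^{-1}=0$ go back to the Skolem terms of \cite{Weispfenning88}
for linear problems. Semialgebraic answers are known to exist in
general~\citep{vdDries84}, and \cite{Sofronie26} builds parametric solutions
from if-then-else terms, removing $\varepsilon$ explicitly in the linear case.
Our contribution is to write the bound as an elimination term and to base the
whole proof on it. Standard answers are also treated in the journal version of
\cite{KSD15} and by \cite{Kosta16} and \cite{Tonks20}. We have not had access to
the full texts of these three, and our comparison is with the arXiv version.

We proceed as follows. Section~\ref{SE:vs} recalls the substitution rules and
the format in which answers are recorded. Section~\ref{SE:main} contains the
entire proof, followed by a worked example. In Section~\ref{SE:ext} we admit
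further elimination terms and unfixed parameters; the latter case was left open
by \cite{KSD15}. Section~\ref{SE:conclusions} closes with a summary and a
practical question.

\section{Answers by Virtual Substitution}\label{SE:vs}
By a \emph{formula} we mean an $\land$-$\lor$-combination of atoms
$f\mathrel{\varrho}0$, where $f$ is a polynomial with integer coefficients and
$\varrho\in\{=,\neq,<,\leq,>,\geq\}$. Truth is always truth in $\R$. Given a
formula $\theta(x,\yy)$ and an elimination term $e(\yy)$, virtual substitution
computes, atom by atom, a formula $\theta[x\msub e]$ in the variables $\yy$.

\subsection{Root Expressions}
A \emph{root expression} is a term $e=(a+b\sqrt{c})/d$ with $a$, $b$, $c$,
$d\in\Z[\yy]$. Taking $b=c=0$ shows that quotients of polynomials are root
expressions. We call $e$ \emph{defined} at a real point $\sss$ if $c(\sss)\geq0$
and $d(\sss)\neq0$. At such points the rules of \cite{Weispfenning97} satisfy
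\begin{equation}\label{EQ:root}
  \theta[x\msub e](\sss)\iff\theta\bigl(e(\sss),\sss\bigr).
\end{equation}
We need nothing else about them. To see how \eqref{EQ:root} can be achieved,
multiply $f(e,\yy)$ by an even power of $d$ to obtain $A+B\sqrt{c}$ with $A$,
$B\in\Z[\yy]$. Since $z\mapsto z|z|$ is odd and strictly increasing, this has
the sign of $A|A|+B|B|c$. A case distinction on the signs of $A$ and $B$ removes
the absolute values.

\subsection{Nonstandard Terms}
The \emph{nonstandard terms} are $\infty$ and $y-\varepsilon$, where $y$ is one
of the variables $\yy$. For a new variable $t$ we write
\begin{displaymath}
  \infty\at{t}=t,\qquad (y-\varepsilon)\at{t}=y-\frac1t.
\end{displaymath}
For a nonstandard term $e$ and an atom $f\mathrel{\varrho}0$ we expand
\begin{equation}\label{EQ:expand}
  f\bigl(e\at{t},\yy\bigr)=\sum_{j=l}^{m}p_j(\yy)\,t^j,
  \qquad l,m\in\Z,\quad p_j\in\Z[\yy].
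\end{equation}
For $e=\infty$ the $p_j$ are the coefficients of $f$ with respect to $x$. For
$e=y-\varepsilon$, Taylor's formula shows that $p_{-j}$ is $(-1)^j/j!$ times the
$j$-th derivative of $f$ with respect to $x$, taken at $x=y$. Up to the positive
factors $j!$, the usual rules \citep[Section~3.2]{KSD15} therefore read
\begin{displaymath}
  (f=0)[x\msub e]\;=\;\bigwedge_j p_j=0,\qquad
  (f<0)[x\msub e]\;=\;\bigvee_j\Bigl(p_j<0\land\bigwedge_{i>j}p_i=0\Bigr).
\end{displaymath}
The rule for $>$ is symmetric, and the other relations are disjunctions of these
three. Thus $(f\mathrel{\varrho}0)[x\msub e]$ says that \emph{the first nonzero
  number among $p_m,\dots,p_l$, or $0$ if there is none, stands in relation
  $\varrho$ to $0$.} We denote by $C(\theta,e)$ the finite set of all $p_j$
arising from the atoms of $\theta$.

\subsection{Rows and Pre-EQRs}
A \emph{row} is a sequence $R=\bigl((\gamma_1,e_1),\dots,(\gamma_n,e_n)\bigr)$
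of formulas $\gamma_i$, called \emph{guards}, and elimination terms $e_i$, both
in the variables $x_{i+1},\dots,x_n$. If $e_i$ is a root expression, then it
must be defined wherever $\gamma_i$ holds. Applying $R$ to a formula
$\psi(x_1,\dots,x_n)$ produces
\begin{equation}\label{EQ:chain}
  \psi_1=\psi,\qquad \psi_{i+1}=\gamma_i\land\psi_i[x_i\msub e_i]
  \quad(1\leq i\leq n).
\end{equation}
In the terminology of \cite{KSD15}, $R$ is a \emph{pre-EQR} for $\exists
x_n\dots\exists x_1\psi$ if $\psi_{n+1}$ is true; compare their formula~(2). The
letters stand for ``extended quantifier elimination result.'' We briefly say
that $R$ is a pre-EQR for $\psi$. Since $\psi_{n+1}$ has no variables, this is
decidable by comparing integers.

A row is \emph{standard} if all its terms are root expressions. A standard row
\emph{yields} the point $(\alpha_1,\dots,\alpha_n)\in\R^n$ if, for
$i=n,\dots,1$, the guard $\gamma_i$ holds at $(\alpha_{i+1},\dots,\alpha_n)$ and
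$\alpha_i=e_i(\alpha_{i+1},\dots,\alpha_n)$. There is at most one such point.

\section{Replacement of Nonstandard Terms}\label{SE:main}
We prepare the theorem with two lemmas, one for each kind of term.

\begin{lemma}[Standard Rows]\label{LE:rows}
  A standard row is a pre-EQR for $\psi$ if and only if it yields a point at
  which $\psi$ holds.
\end{lemma}
\begin{proof}
  By \eqref{EQ:root} and \eqref{EQ:chain}, $\psi_{i+1}$ holds at a point $\sss$
  if and only if $\gamma_i$ holds at $\sss$ and $\psi_i$ holds at
  $(e_i(\sss),\sss)$. Apply this for $i=n,\dots,1$.
\end{proof}

For a finite set $S$ of polynomials put
\begin{equation}\label{EQ:T}
  T_S=1+\sum_{p,q\in S}\frac{p^2}{q^2}.
\end{equation}

\begin{lemma}[Explicit Threshold]\label{LE:threshold}
  Let $\theta(x,\yy)$ be a formula, $e$ a nonstandard term, and $\sss$ a real
  point. Let $S=\{\,p\in C(\theta,e)\mid p(\sss)\neq0\,\}$. Then for every real
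  $t\geq T_S(\sss)$,
  \begin{displaymath}
    \theta[x\msub e](\sss)\iff\theta\bigl(e\at{t}(\sss),\sss\bigr).
  \end{displaymath}
\end{lemma}
\begin{proof}
  It suffices to check this for each atom $f\mathrel{\varrho}0$ of $\theta$.
  Evaluate \eqref{EQ:expand} at $\sss$. If all $p_j$ vanish, then both sides say
  $0\mathrel{\varrho}0$. Otherwise let $k$ be maximal with $p_k\neq0$. The
  number $M=T_S(\sss)-1$ is at least $1$ and at least $(p_j/p_k)^2$, hence at
  least $|p_j/p_k|$, for every $j$. As $t\geq1+M$, we obtain
  \begin{displaymath}
    \left|\frac{f(e\at{t},\sss)}{p_kt^k}-1\right|
    \leq M\sum_{j=l}^{k-1}t^{j-k}<\frac{M}{t-1}\leq1.
  \end{displaymath}
  So $f(e\at{t},\sss)$ has the sign of $p_k$, and both sides say
  $p_k\mathrel{\varrho}0$.
\end{proof}

\begin{theorem}[Standard Answers; \citealp{KSD15}]\label{TH:main}
  Let $\bigl((\gamma_1,e_1),\dots,(\gamma_n,e_n)\bigr)$ be a pre-EQR for a
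  sentence $\exists x_n\dots\exists x_1\psi$, where each $e_i$ is
  \begin{enumerate}[(a)]
  \item a root expression in $x_{i+1},\dots,x_n$,
  \item $\infty$, or
  \item $x_{i+1}-\varepsilon$.
  \end{enumerate}
  Then one can compute a pre-EQR $\bigl((\tilde\gamma_1,\tilde
  e_1),\dots,(\tilde\gamma_n,\tilde e_n)\bigr)$ for the same sentence in which
  every term is of the form~(a).
\end{theorem}
\begin{proof}
  We use induction on $n$, the case $n=0$ being trivial. The entries $2,\dots,n$
  form a pre-EQR for $\psi_2=\gamma_1\land\psi[x_1\msub e_1]$. By induction we
  compute a standard pre-EQR $R'$ for $\psi_2$. By Lemma~\ref{LE:rows}, $R'$
  yields a point $\sss$ at which $\gamma_1$ and $\psi[x_1\msub e_1]$ hold. By
  the same lemma, it remains to put in front of $R'$ a root expression $\tilde
  e_1$ with a guard $\tilde\gamma_1$ such that $\tilde\gamma_1(\sss)$ and
  $\psi(\tilde e_1(\sss),\sss)$ hold.

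  If $e_1$ is a root expression, then $(\gamma_1,e_1)$ itself will do, by
  \eqref{EQ:root}. Otherwise let $S=\{\,p\in C(\psi,e_1)\mid p(\sss)\neq0\,\}$.
  We can compute $S$, because $p(\sss)\neq0$ if and only if $R'$ is a pre-EQR
  for the formula $p\neq0$. Set
  \begin{displaymath}
    \tilde e_1=e_1\at{T_S},\qquad
    \tilde\gamma_1=\gamma_1\land\bigwedge_{p\in S}p\neq0.
  \end{displaymath}
  The polynomials $Q=\prod_{p\in S}p^2$ and $P=QT_S$ have integer coefficients
  and are positive wherever $\tilde\gamma_1$ holds. Hence $\tilde e_1$, which is
  $P/Q$ or $(x_2P-Q)/P$, is a root expression with guard $\tilde\gamma_1$. This
  guard holds at $\sss$, and Lemma~\ref{LE:threshold} with $t=T_S(\sss)$ gives
  $\psi(\tilde e_1(\sss),\sss)$.
\end{proof}

The point $\sss$ occurs only in the argument. The computation itself consists of
polynomial arithmetic over $\Z$ and one zero test, by virtual substitution, for
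each coefficient.

The formulas $\psi_i$ may be simplified along the way. Indeed, by
\eqref{EQ:root} and Lemma~\ref{LE:threshold}, each step in \eqref{EQ:chain} maps
equivalent formulas to equivalent formulas.

As an illustration we take the running example of \cite{KSD15}:
\begin{displaymath}
  \psi=\bigl(3x^2+4x-2y<0\land x-y>0\land y+2>0\bigr).
\end{displaymath}
Its pre-EQR is $y=x-\varepsilon$, $x=h-\varepsilon$, $h=0$, with an auxiliary
variable $h$ and all guards ``$\true$.'' Inserting $y=x-1/t$ into the three left
hand sides gives
\begin{equation}\label{EQ:example}
  (3x^2+2x)+2t^{-1},\qquad t^{-1},\qquad (x+2)-t^{-1},
\end{equation}
so that $\psi_2$ simplifies to $3x^2+2x<0\land x+2>0$. Inserting $x=h-1/t$ there
gives
\begin{displaymath}
  (3h^2+2h)-(6h+2)t^{-1}+3t^{-2},\qquad (h+2)-t^{-1}.
\end{displaymath}
At $h=0$ only the first coefficient vanishes, and the others have the values
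$-2$, $3$, $2$, $-1$. Hence $T_S$ has the value $1+18\cdot\frac{29}{18}=30$, and
$x=-\frac1{30}$. At this point the nonzero coefficients in \eqref{EQ:example}
are $-\frac{19}{300}$, $2$, $1$, $\frac{59}{30}$, $-1$. They give a threshold
$T\approx2486.9$ and $y=-\frac1{30}-\frac1T$. One reads off from
\eqref{EQ:example} that $\psi$ holds.

\section{Further Terms and Unfixed Parameters}\label{SE:ext}
Implementations also use the nonstandard terms $-\infty$ and $r\pm\varepsilon$,
where $r$ is a root expression that is defined wherever the guard holds. We put
$(-\infty)\at{t}=-t$ and $(r\pm\varepsilon)\at{t}=r\pm1/t$. For $-\infty$, and
for $h\pm\varepsilon$ with a variable $h$, the rules are again those derived
from \eqref{EQ:expand}, so Lemma~\ref{LE:threshold} holds with the same proof.
Finally, $\theta[x\msub r\pm\varepsilon]$ means $\theta[x\msub
h\pm\varepsilon][h\msub r]$ for a new variable $h$.

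The procedure of \cite{KSD15} replaces nonstandard terms by rational constants.
If we allow a search, then we obtain this as well.

\begin{corollary}[Rational Replacements]\label{CO:rational}
  Consider a pre-EQR for a sentence $\exists x_n\dots\exists x_1\psi$ whose
  terms are of the form $r$, $r\pm\varepsilon$, or $\pm\infty$, with root
  expressions $r$. Then one can compute rational numbers that replace its
  nonstandard terms so that, with all other terms and all guards unchanged, it
  remains a pre-EQR.
\end{corollary}
\begin{proof}
  We follow the proof of Theorem~\ref{TH:main} and change only the choice of
  $\tilde e_1$ for nonstandard $e_1$. Apply Lemma~\ref{LE:threshold} at $\sss$
  if $e_1=\pm\infty$. If $e_1=r\pm\varepsilon$, use \eqref{EQ:root} and apply it
  at $(r(\sss),\sss)$. Either way, $\psi(e_1\at{t}(\sss),\sss)$ holds for all
  large $t$. So $\psi(x_1,\sss)$ holds on a nonempty open interval, and thus at
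  some $\tilde e_1\in\Q$. Enumerate $\Q$ until $(\gamma_1,\tilde e_1)$ followed
  by $R'$ is a pre-EQR for $\psi$. By Lemma~\ref{LE:rows} this terminates.
\end{proof}

Corollary~7 of \cite{KSD15} additionally admits entries
$x_i=\sqrt[g]{x_{i+1}}$, which stem from degree shifts. These cannot be
virtually substituted into arbitrary formulas, so our tests would have to be
carried out with real algebraic numbers. We claim no simplification for such
entries.

We now let $\psi$, the guards, and the terms contain parameters $\uu$. Then
$\psi_{n+1}$ in \eqref{EQ:chain} is a formula $\beta(\uu)$, the \emph{condition}
of the row. \citet[Proposition~1]{KSD15} showed that real constants can then no
longer replace $\varepsilon$ in general, and in their conclusions they raised
the problem of replacing the nonstandard symbols by terms.

In our construction, the only thing that depends on the point is the set $S$.
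This dependence disappears if we agree that $0^{-1}=0$. For a finite set $C$ of
polynomials, the term
\begin{displaymath}
  \hat T_C=1+\Bigl(\sum_{p\in C}p^2\Bigr)\Bigl(\sum_{q\in C}(q^{-1})^2\Bigr)
\end{displaymath}
then has at \emph{every} point $\sss$ the value $T_S(\sss)$, where $S$ consists
of the members of $C$ that do not vanish at $\sss$. Accordingly we define
\begin{displaymath}
  \hat e_i=
  \begin{cases}
    e_i & \text{if $e_i$ is a root expression,}\\
    \pm\hat T_C\ \text{ with } C=C(\psi_i,\pm\infty) & \text{if $e_i=\pm\infty$,}\\
    r\pm\bigl(\hat T_C[h/r]\bigr)^{-1}\ \text{ with } C=C(\psi_i,h\pm\varepsilon)
    & \text{if $e_i=r\pm\varepsilon$,}
  \end{cases}
\end{displaymath}
where $[h/r]$ is ordinary substitution of terms.

\begin{theorem}[Standard Answers with Parameters]\label{TH:param}
  Consider a formula $\psi(x_1,\dots,x_n,\uu)$ and a row with terms of the form
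  $r$, $r\pm\varepsilon$, or $\pm\infty$, and with condition $\beta(\uu)$. Let
  $\aaa$ be real parameter values satisfying $\beta$. Then, with the convention
  $0^{-1}=0$, the numbers
  \begin{displaymath}
    \alpha_i=\hat e_i(\alpha_{i+1},\dots,\alpha_n,\aaa)\qquad(i=n,\dots,1)
  \end{displaymath}
  are defined and real, and $\psi(\alpha_1,\dots,\alpha_n,\aaa)$ holds.
\end{theorem}
\begin{proof}
  Suppose that $\psi_{i+1}$ holds at a point $\sss$. Then so does $\gamma_i$,
  hence $\hat e_i(\sss)$ is defined. By \eqref{EQ:root} and
  Lemma~\ref{LE:threshold}, $\psi_i$ holds at $(\hat e_i(\sss),\sss)$. Apply
  this for $i=n,\dots,1$, starting from $\sss=\aaa$.
\end{proof}

The terms $\hat e_i$ do not depend on $\aaa$, and they can be written down
during the elimination without any tests. For instance, $\exists x(u<x<1)$ has
the answer $x=1-\varepsilon$ under the condition $u<1$. With $w=1-u>0$ it
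becomes
\begin{displaymath}
  x=1-\frac{w^2}{w^4+3w^2+1}.
\end{displaymath}

The convention $0^{-1}=0$ cannot simply be dropped. For $\exists x(u=0\lor
u^2x>1)$, the row $(\true,\infty)$ has a condition that holds for all $u$, and
every answer exceeds $u^{-2}$ for $u\neq0$. No answer is therefore continuous at
$0$, whereas a term built from field operations and square roots is continuous
if it is defined everywhere in the ordinary sense.

\section{Conclusions and Future Work}\label{SE:conclusions}
Virtually substituting $\infty$ or $y-\varepsilon$ has the same effect as
inserting an explicit real term. From this we have derived the theorem of
\cite{KSD15} by a short induction, and we have obtained a parametric version for
rows without degree shifts in a language with $0^{-1}=0$.

The threshold \eqref{EQ:T} was chosen to keep the proof simple. It is generous,
as our example shows, and we make no claim that it competes in practice with the
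implementation of \citeauthor{KSD15}. By Lemma~\ref{LE:threshold} it suffices to
use the polynomials of a formula equivalent to $\psi_i$, and any larger
threshold works too. It would be useful to find out how far this freedom can
shorten the parametric answers in applications.

\end{document}
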